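\documentclass[journal,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bzero}{{\bf 0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OWL}{\Omega_{\bf w}}

\begin{document}

\title{The Ordered Weighted $\ell_1$ Norm: Atomic Formulation by a Single Shrinkage Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ordered weighted $\ell_1$ (OWL) norm is a regularizer that promotes both sparsity and clustering of regression coefficients. Zeng and Figueiredo showed that it is the atomic norm generated by suitably scaled sign vectors. This paper gives a short proof of their theorem, for all admissible weights. Instead of decomposing every vector into atoms, we consider only a vector at which the ratio of the atomic norm to the OWL norm is largest, and soft-threshold it once; the triangle inequality then shows that the ratio is at most one. The proof needs no summation by parts, rearrangement inequality, duality, or theory of polytopes, and it does not assume that the OWL norm is convex.
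\end{abstract}

\section{Introduction}

In regression problems with strongly correlated variables, it is often desirable for a regularizer to group the variables as well as to select them. The {\it octagonal shrinkage and clustering algorithm for regression} (OSCAR) \cite{bondell} was designed for this purpose. Its regularizer, like the $\ell_1$ and $\ell_\infty$ norms, belongs to the family of {\it ordered weighted} $\ell_1$ (OWL) norms \cite{bogdan}, \cite{zfletter}, whose clustering behavior is analysed in \cite{fn}.

Zeng and Figueiredo \cite[Theorem 1]{zf} proved that each OWL norm is an {\it atomic norm} \cite{chandra}, generated by scaled sign vectors that they had listed in \cite{zfletter}. This formulation yields the dual norm and solves the linear subproblem of the {\it conditional gradient} algorithm \cite{jaggi}. Their proof computes an atomic decomposition of an arbitrary sorted vector, and then excludes cheaper decompositions by means of Carath\'eodory's theorem and the Hardy-Littlewood-P\'olya (HLP) rearrangement inequality.

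The theorem can also be deduced from Bach's results on submodular norms \cite{bach}, or from the description of the dual ball by Bogdan {\it et al.} \cite{bogdan}. Moreover, an OWL norm is a finite-dimensional Lorentz norm, so two classical techniques apply to it: the {\it layer-cake} decomposition \cite[Ch.~2, Sec.~5]{bs}, \cite{lovasz}, and the determination of the extreme points of the unit ball \cite{ct}, \cite{cl}. Each of these routes describes either a decomposition of every vector or the structure of a unit ball. We show that neither description is needed.

The theorem is thus not new; this paper contributes a proof with the following features.
\begin{itemize}
\item The harder of the two inequalities is reduced to one soft-thresholding step, applied to one vector.
\item The only general facts used are that an atomic norm is a norm and that a continuous function on a sphere attains its maximum.
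\item Convexity of the OWL norm is a consequence of the argument. Ties and zeros, among the weights or among the entries, require no separate treatment.
\end{itemize}

Section~\ref{sec:owl} gives the definitions, the theorem, and its consequences for the dual norm. Section~\ref{sec:compare} compares the argument with earlier ones, and Section~\ref{sec:conclusions} summarizes. The complete proof is in Appendix A.

\subsection*{Notation}
Bold lower-case letters stand for column vectors in $\mathbb{R}^n$. The magnitudes of the entries of $\bx$, once sorted, are written $|x|_{[1]}\geq\cdots\geq |x|_{[n]}$, and they form the vector $|\bx|_\downarrow$. The function $\sign$ acts entry by entry, with $\sign(0)=0$. A {\it signed permutation} reorders the entries of a vector and flips any of their signs. Convex hulls are denoted by $\conv$.

\section{The OWL Norm, Its Atoms, and Its Dual}\label{sec:owl}

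\subsection{The OWL Norm}
Fix weights $w_1\geq\cdots\geq w_n\geq 0$, not all zero, and let
\begin{equation}\label{eq:owl}
\OWL(\bx)=\sum_{i=1}^n w_i\,|x|_{[i]}=\bw^T|\bx|_\downarrow .
\end{equation}
Since sorting is continuous and $w_1>0$, this function is continuous and strictly positive for $\bx\neq\bzero$. It is also positively homogeneous. We take nothing else about it for granted.

\subsection{Atomic Norms}\label{sec:atomic}
Let $\cA=-\cA$ be a finite set that spans $\mathbb{R}^n$; its elements are called {\it atoms}. The associated {\it atomic norm} \cite{chandra} is
\begin{equation}\label{eq:gauge}
\|\bx\|_\cA=\inf\{t\geq 0:\ \bx\in t\conv(\cA)\}.
\end{equation}
As the gauge of a compact symmetric convex set with the origin in its interior, it is a norm \cite[Theorem 15.2]{rock}, hence continuous. By definition, $\|\ba\|_\cA\leq 1$ for each $\ba\in\cA$.

\subsection{Atomic Formulation}
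The following statement, proved in Appendix A, is Theorem~1 of \cite{zf}.

\vspace{0.2cm}
\begin{theorem}\label{thm:main}
Let $w_1\geq\cdots\geq w_n\geq0$, with $\bw\neq\bzero$. For $k=1,\dots,n$, put
\begin{equation}\label{eq:tau}
\tau_k=\frac{1}{w_1+\cdots+w_k},\quad
\bb^{(k)}=[\,\underbrace{\tau_k,\dots,\tau_k}_{k},0,\dots,0\,]^T,
\end{equation}
and let $\cA$ consist of all signed permutations of $\bb^{(1)},\dots,\bb^{(n)}$. Then $\|\bx\|_\cA=\OWL(\bx)$ for every $\bx\in\mathbb{R}^n$.
\end{theorem}
\vspace{0.2cm}

In other words, an atom is a vector with $k\geq 1$ non-zero entries, each equal to $\pm\tau_k$. This set is finite and symmetric, and the atoms with $k=1$ span $\mathbb{R}^n$, so Section~\ref{sec:atomic} applies.

The idea of the proof is that every $\bx\neq\bzero$ singles out an atom $\ba$, the positive multiple of $\sign(\bx)$. Subtracting a small multiple $c\,\ba$ from $\bx$ is a soft-thresholding (shrinkage) step. It lowers $\OWL$ by exactly $c$, and it lowers $\|\cdot\|_\cA$ by at most $c$. A ratio $\|\bx\|_\cA/\OWL(\bx)$ greater than one would therefore increase, which is impossible where the ratio is largest.

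\subsection{Convexity and Dual Norm}
Because the proof does not rely on them, two known facts \cite{bogdan}, \cite{zfletter} can be read off from the theorem.

\vspace{0.2cm}
\begin{corollary}
The function $\OWL$ is a norm, and its dual is
\begin{equation}
\OWL^*(\bu)=\max_{1\leq k\leq n}\ \tau_k\sum_{i=1}^k |u|_{[i]} .
\end{equation}
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{thm:main}, $\OWL$ is the norm with unit ball $\conv(\cA)$, so $\OWL^*(\bu)=\max_{\ba\in\cA}\ba^T\bu$. Among the atoms with $k$ non-zero entries, a best one places them on the $k$ largest magnitudes of $\bu$, with matching signs.
\end{IEEEproof}

\section{Comparison with Earlier Proofs}\label{sec:compare}

\subsection{Proofs by Decomposition}
To obtain $\|\cdot\|_\cA\leq\OWL$, the proof in \cite{zf} reduces to a sorted and normalized vector, solves a triangular system for its coefficients in the basis $\bb^{(1)},\dots,\bb^{(n)}$, checks their signs, and adds them up by telescoping and exchanging a double sum. The shortest earlier proof known to us is the classical layer-cake form of this computation. It writes
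\begin{equation}\label{eq:layers}
|\bx|_\downarrow=\sum_{k=1}^n\frac{|x|_{[k]}-|x|_{[k+1]}}{\tau_k}\;\bb^{(k)},\qquad |x|_{[n+1]}=0,
\end{equation}
sums the coefficients by parts, and obtains the reverse inequality from the convexity of $\OWL$, which has to be proved separately.

Part (ii) of our proof replaces the decomposition and the summation by a single use of the triangle inequality, so there are no coefficients to find or to add up. Part (i) is taken in substance from \cite{zf}, where the bound $\bw^T\ba\leq1$ already appears; we only observe that Carath\'eodory's theorem and the HLP inequality can be dropped.

The cost is one appeal to compactness, and the saving over the layer-cake proof, which is already short, is smaller than the saving over \cite{zf}. If a decomposition is wanted, the same step provides it. The largest $c$ allowed in part (ii) removes at least one non-zero entry, so at most $n$ repetitions lead to $\bzero$ and recover \eqref{eq:layers}.

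\subsection{Proofs by Polyhedral Geometry}
Proposition 2 of \cite{bach} lists the extreme points of the unit ball of the norm associated with a non-decreasing submodular function $F$. Taking $F(S)=w_1+\cdots+w_{|S|}$ gives Theorem~\ref{thm:main}. That result is more general, and it draws on the theory of submodular polyhedra. Proposition 1.1 of \cite{bogdan} expresses $\OWL$ as the support function of a set that equals the polar of $\cA$. Once this is proved, Theorem~\ref{thm:main} follows from the bipolar theorem.

Closest in spirit to part (ii) are the extreme-point arguments for Lorentz-type spaces (see, {\it e.g.}, \cite{cl}), which show that a vector with two distinct non-zero magnitudes is not extreme. To reach Theorem~\ref{thm:main} in that way, one must also prove that the ball is convex and invoke Minkowski's theorem. Our perturbation is one-sided, treats all the non-zero entries alike, and needs neither of these facts. Its closing device, in which the best constant in an inequality is bounded in terms of itself, is standard in analysis.

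\section{Conclusions}\label{sec:conclusions}
We have shown that the atomic formulation of the OWL norm follows from two observations.
\begin{itemize}
\item No $k$ weights add up to more than the first $k$ do. This gives $\OWL\leq\|\cdot\|_\cA$.
\item Soft-thresholding preserves the order of the magnitudes. Applied once, at a vector where the ratio of the two functions is largest, this gives $\|\cdot\|_\cA\leq\OWL$.
\end{itemize}

\section*{Appendix A: Proof of Theorem \ref{thm:main}}

\begin{IEEEproof}
(i) $\OWL\leq\|\cdot\|_\cA$. If an atom $\ba$ has $k$ non-zero entries, then $\bw^T\ba$ is $\tau_k$ times a signed sum of $k$ of the weights, so $\bw^T\ba\leq1$. If $\bx$ lies in $t\conv(\cA)$, then so does $|\bx|_\downarrow$, because $\cA$ is invariant under signed permutations. Hence $\OWL(\bx)=\bw^T|\bx|_\downarrow\leq t$, and we take the infimum over $t$.

\vspace{0.15cm}
(ii) $\|\cdot\|_\cA\leq\OWL$. The continuous ratio $\|\cdot\|_\cA/\OWL$ attains its maximum $M$ over the Euclidean unit sphere at some $\bx$. By homogeneity, $\|\by\|_\cA\leq M\,\OWL(\by)$ for all $\by\in\mathbb{R}^n$.

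Let $k$ be the number of non-zero entries of $\bx$, let $\ba=\tau_k\sign(\bx)\in\cA$, and take $0<c\leq |x|_{[k]}/\tau_k$. Subtracting $c\,\ba$ from $\bx$ lowers each of the $k$ non-zero magnitudes by $c\,\tau_k$ and leaves the zeros in place. The order of the magnitudes is preserved, so $\OWL$ drops by $c\,\tau_k(w_1+\cdots+w_k)=c$. Therefore,
\begin{align*}
M\,\OWL(\bx)=\|\bx\|_\cA
&\leq\|\bx-c\,\ba\|_\cA+c\\
&\leq M\bigl(\OWL(\bx)-c\bigr)+c .
\end{align*}
Thus $Mc\leq c$, that is, $M\leq1$.
\end{IEEEproof}

\begin{thebibliography}{13}

\bibitem{bach}
F.~Bach, ``Structured sparsity-inducing norms through submodular functions,'' in \emph{Advances in Neural Information Processing Systems 23}, 2010; arXiv:1008.4220.

\bibitem{bs}
C.~Bennett and R.~Sharpley, \emph{Interpolation of Operators}. Academic Press, 1988.

\bibitem{bogdan}
M.~Bogdan, E.~van den Berg, W.~Su, and E.~Cand\`es, ``Statistical estimation and testing via the sorted $\ell_1$ norm,'' arXiv:1310.1969, 2013.

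\bibitem{bondell}
H.~Bondell and B.~Reich, ``Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR,'' \emph{Biometrics}, vol.~64, pp.~115--123, 2008.

\bibitem{ct}
N.~Carothers and B.~Turett, ``Isometries on $L_{p,1}$,'' \emph{Transactions of the American Mathematical Society}, vol.~297, pp.~95--103, 1986.

\bibitem{chandra}
V.~Chandrasekaran, B.~Recht, P.~Parrilo, and A.~Willsky, ``The convex geometry of linear inverse problems,'' \emph{Foundations of Computational Mathematics}, vol.~12, pp.~805--849, 2012.

\bibitem{cl}
M.~Ciesielski and G.~Lewicki, ``Sequence Lorentz spaces and their geometric structure,'' arXiv:1805.06355, 2018.

\bibitem{fn}
M.~Figueiredo and R.~Nowak, ``Sparse estimation with strongly correlated variables using ordered weighted $\ell_1$ regularization,'' arXiv:1409.4005, 2014.

\bibitem{jaggi}
M.~Jaggi, ``Revisiting Frank-Wolfe: Projection-free sparse convex optimization,'' in \emph{Proceedings of the 30th International Conference on Machine Learning}, 2013, pp.~427--435.

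\bibitem{lovasz}
L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983, pp.~235--257.

\bibitem{rock}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{zfletter}
X.~Zeng and M.~Figueiredo, ``Decreasing weighted sorted $\ell_1$ regularization,'' \emph{IEEE Signal Processing Letters}, vol.~21, pp.~1240--1244, 2014.

\bibitem{zf}
X.~Zeng and M.~Figueiredo, ``The ordered weighted $\ell_1$ norm: Atomic formulation, projections, and algorithms,'' arXiv:1409.4271, 2014.

\end{thebibliography}

\end{document}
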